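\documentclass{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{xspace}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}\xspace}
\newcommand{\SIFo}{\ensuremath{\mathcal{SIF}^{\circ}}\xspace}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Fn}{\mathsf{Fn}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\prof}{\mathsf{pr}}
\newcommand{\Eq}{\mathit{eq}}
\newcommand{\Nx}{\mathit{nx}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Qloop}{Q_{\mathsf{loop}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}
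\title{Tower-Size Finite Counter-Models in Description Logics\\ with Transitive Roles and Role Compositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a query is not finitely entailed by a knowledge base, how large can the smallest finite counter-model be? We answer this question for the query $\exists x\, t(x,x)$, with $t$ transitive, and the description logic \dl{SIF} extended with acyclic role inclusions that may use composition. This is a nominal-free fragment of OWL~2. For knowledge bases of size $n$, the answer is a tower of exponentials of height $2^{\Theta(n)}$. In the lower bound only the role inclusions vary, and already the longest $t$-chain has to be this long. Non-elementary lower bounds follow for \dl{ALCIF} with a single two-way regular path atom as the query, and for \dl{ALCIF} with a single least fixpoint. Without role inclusions, linear chains and doubly exponentially many elements suffice for our query, even in \dl{SOIF}. The lower bound comes from forcing an approximate statistical symmetry in every finite counter-model. The upper bound combines linear programming duality with Ramsey's theorem.
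\end{abstract}

\section{Introduction}

In finite ontology mediated query answering, a query is entailed if it holds in all finite models of a knowledge base (KB). A negative answer therefore always has a finite witness, a \emph{finite counter-model}, and a basic question about a logic is how large this witness may have to be. For description logics (DLs) and their first-order relatives, the familiar answers are two or three exponentials. Doubly exponential models suffice for queries over the guarded fragment~\cite{BGO14}, and for finite satisfiability in two-variable logic with counting~\cite{PH05}, which contains \dl{ALCOIF}.

With transitive roles, a second parameter matters: the length of paths along these roles. Gogacz, Ib\'a\~nez-Garc\'ia and Murlak~\cite{GIM18} proved that finite query entailment is \textsc{2ExpTime}-complete for \dl{SOI}, \dl{SOF} and \dl{SIF}. Their method is to find a tree-like counter-model whose simple transitive paths have bounded length, and to fold it into a finite one while keeping that length under control. They conjectured that role inclusions call for a different approach. Danielski and Kiero\'nski~\cite{DK19} then handled \dl{SHOI}, which has simple role inclusions but no functionality. They pass through tree-like models with doubly exponential transitive chains, and reach finite models of triply exponential size. Elementary decision procedures are also known for some queries with transitive closure~\cite{GGGIM20}. At the other extreme, finite entailment is undecidable for \dl{SHOIF}~\cite{Rudolph16}, so no computable size bound exists there. That result uses the interplay of nominals, inverses and functionality.

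Without nominals, even the very expressive logic \dl{SRIQ}, which allows compositions in role inclusions~\cite{HKS06}, has tree-like models, and its unrestricted query entailment problem is elementary~\cite{CEO09}. Compositions are known to add one exponential, because they define long counters~\cite{Kazakov08}. One would thus expect finite counter-models to be bounded by a fixed number of exponentials. To our knowledge, all previous lower bounds for fragments of \dl{SRIQ} are of this form. We show that the expectation is wrong.

\paragraph{Contributions.}
We write \SIFo for \dl{SIF} with acyclic role inclusions, and $\Qloop$ for the query $\exists x\,t(x,x)$ with $t$ transitive.
\begin{itemize}
\item We construct \SIFo KBs of size $O(n)$ over which $\Qloop$ has finite counter-models, but each of them contains a $t$-chain longer than a tower of $2^n$ twos (Theorem~\ref{thm:lower}). The TBox and the ABox are fixed, and $t$ is the only transitive role. The same KBs have tree-like counter-models with chains of length $O(2^n)$, so no folding can keep the growth of chains elementary. This makes the conjecture of~\cite{GIM18} precise for inclusions with composition.
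\item We derive non-elementary lower bounds for plain \dl{ALCIF} with a two-way regular path query, and for finite satisfiability of \dl{ALCIF} with one least fixpoint (Corollary~\ref{cor:other}).
\item We prove a matching upper bound for $\Qloop$ over all \SIFo KBs (Corollary~\ref{cor:upper}).
\item We show that compositions are responsible. For $\Qloop$, elementary size suffices in \dl{SHIF} with a bounded number of individuals (Corollary~\ref{cor:upper}), and doubly exponential size suffices in \dl{SOIF} (Theorem~\ref{thm:soif}).
\end{itemize}

Our KBs do not implement a counter that reaches the tower. Instead, they use a phenomenon discovered by Jakobsen~\cite{Jakobsen15}: if all equally long subsequences of a random increasing sequence of natural numbers have nearly the same distribution, then the numbers must be tower-large. Moore's lower bound on F{\o}lner sets in Thompson's group~\cite{Moore13} has a similar flavour. We need a version for intervals, under a weaker hypothesis and with explicit constants. We prove it using the binary-digit function from the stepping-up lemma of Erd\H{o}s and Hajnal~\cite{EHR65}.

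The upper bound describes finite models by linear equations, as in~\cite{Calvanese96,LST05}. Here the unknowns are indexed by tuples of rationals. Related infinite systems are studied in~\cite{HL18,GHL23,GL24}. We prove the bound on their solutions that we need from scratch.

\section{Preliminaries}

A \emph{role} is a role name $r$ or its inverse $r^-$. Concepts of \dl{SOIF} are built from $\top$, concept names and nominals $\{a\}$ using $\neg$, $\sqcap$, $\sqcup$, $\exists r$ and $\forall r$. A \emph{TBox} consists of concept inclusions (CIs), transitivity declarations $\Tr(r)$ and functionality declarations $\Fn(r)$. An \emph{ABox} consists of assertions $A(a)$ and $r(a,b)$. An \emph{RBox} consists of role inclusions $r_1\circ\dots\circ r_j\sqsubseteq r$, where $j\geq 1$ and $r$ is a role name. A KB is a triple $\Kk=(\Tt,\Rr,\Aa)$, and $|\Kk|$ is the number of symbols in it, each name counting as one. The semantics is standard, and individuals of $\Kk$ denote themselves. A \emph{counter-model} for a query is a model of $\Kk$ in which the query is false.

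With each role $r$ we associate a language $\Ll(r)$ of words over roles. These are the least languages such that $r\in\Ll(r)$ and, for each inclusion $r_1\circ\dots\circ r_j\sqsubseteq r$,
\[\Ll(r_1)\cdots\Ll(r_j)\subseteq\Ll(r)\,,\qquad \Ll(r_j^-)\cdots\Ll(r_1^-)\subseteq\Ll(r^-)\,.\]
Here $\Tr(r)$ is treated as $r\circ r\sqsubseteq r$. A role is \emph{simple} if all words in $\Ll(r)$ have length one. As usual, only simple roles may be declared functional. The \emph{closure} $\Jj^*$ of an interpretation $\Jj$ has an $r$-edge from $x$ to $y$ whenever $\Jj$ has a walk from $x$ to $y$ labelled by a word of $\Ll(r)$. It satisfies all role inclusions and transitivity declarations.

An RBox is \emph{acyclic} if the role names can be ordered so that, in each inclusion, the names on the left are strictly smaller than the name on the right. Transitivity declarations are disregarded here. KBs of \dl{SOIF} have an empty RBox, and those of \dl{SIF} also have no nominals. Forbidding transitivity gives \dl{ALCOIF} and \dl{ALCIF}. The logic \SIFo is \dl{SIF} with acyclic RBoxes, and \dl{SHIF} is \dl{SIF} with inclusions of the form $r_1\sqsubseteq r$. A KB is \emph{normalised} if each CI has one of the forms
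\[A_1\sqcap\dots\sqcap A_i\sqsubseteq B_1\sqcup\dots\sqcup B_j\,,\quad A\equiv\{a\}\,,\quad A\sqsubseteq\forall r.B\,,\quad A\sqsubseteq\exists r.B\,.\]
Normalisation adds fresh concept names and increases the size linearly.

Whenever we speak of $\Qloop=\exists x\,t(x,x)$, the TBox contains $\Tr(t)$. A \emph{$t$-chain} is a sequence of elements in which each has a $t$-edge to the next one and no $t$-edge back from it. The \emph{height} of $t$ is the largest number of elements in a $t$-chain. In a counter-model for $\Qloop$, the role $t$ is a strict partial order and every $t$-path is a chain.

\medskip

Let $\exp_0(x)=x$, $\exp_{j+1}(x)=2^{\exp_j(x)}$ and $\tow(j)=\exp_j(1)$. We write $\|x\|$ for the sum of the absolute values of the entries of a vector $x$. Besides the minimax theorem and Farkas' lemma, we use two classical facts. The first is Ramsey's theorem with a generous form of the bound from~\cite{ER52}. The second is Cramer's rule applied to a basic solution.

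\begin{fact}\label{fact:ramsey}
There is an absolute constant $C$ such that the following holds for all $m,c,h\geq1$ and $N\geq\exp_{Cm}(c+h)$. If the subsets of $\{1,\dots,N\}$ of size at most $m$ are coloured with $c$ colours, then some $h$-element set is \emph{homogeneous}: the colour of its subsets depends only on their size.
\end{fact}

\begin{fact}\label{fact:cramer}
Consider at most $n$ linear equations whose coefficients and right-hand sides are integers of absolute value at most $n$. If they have a rational solution, then they have one with at most $n$ non-zero entries, whose numerators and common denominator are at most $n^{2n}$ in absolute value. The same holds for non-negative solutions.
\end{fact}

\section{From approximate symmetry to towers}

This section contains the combinatorics behind the lower bound. An \emph{interval} is a finite non-empty set of consecutive integers, and $I<J$ means $\max I<\min J$. A \emph{$k$-row over $N$} is a sequence $X=(X_1<\dots<X_k)$ of intervals contained in $\{0,\dots,N-1\}$. For a set $P$ of positions, $X_P$ is the corresponding subsequence. A set of rows is \emph{hereditary} if it is closed under replacing intervals with subintervals.

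\begin{definition}
A random $k$-row $X$ is \emph{$\varepsilon$-spreadable} if
\[\big|\Pr[X_P\in E]-\Pr[X_{P'}\in E]\big|\leq\varepsilon\]
for every hereditary set $E$ and all sets of positions $P,P'$ of equal size.
\end{definition}

For singleton intervals, this is the notion studied in~\cite{Jakobsen15}. We need proper intervals and hereditary sets because a strict order can express that one interval lies inside another, but not that two points coincide.

\begin{theorem}\label{thm:spread}
If $k\geq 3h+3$ and $\varepsilon\leq(4k)^{-h}$, then there is no $\varepsilon$-spreadable random $k$-row over $\tow(h)$.
\end{theorem}

The proof removes one exponential at a time.

\begin{lemma}\label{lem:step}
Let $k\geq6$ and $\varepsilon\leq 1/(4k)$. If there is an $\varepsilon$-spreadable random $k$-row over $2^M$, then there is a $4k\varepsilon$-spreadable random $(k-3)$-row over $M$.
\end{lemma}

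Theorem~\ref{thm:spread} follows by induction on $h$. For $h=0$, three disjoint intervals do not fit into $\{0\}$. For $h\geq1$, the lemma gives a $(k-3)$-row over $\tow(h-1)$, with $k-3\geq3(h-1)+3$ and $4k\varepsilon\leq(4(k-3))^{-(h-1)}$.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $0\leq a<b<2^M$, let $\delta(a,b)\in\{0,\dots,M-1\}$ be the most significant binary position at which $a$ and $b$ differ. Then
\begin{equation}\label{eq:delta}
\delta(a,b)=\max_{a\leq z<b}\delta(z,z+1)\,,\quad\text{and exactly one $z$ attains the maximum.}
\end{equation}
For intervals $I<J$, define the interval
\[\delta(I,J)=\big[\,\delta(\max I,\min J),\ \delta(\min I,\max J)\,\big]\,.\]
By \eqref{eq:delta}, it can only shrink when $I$ and $J$ shrink. Call a triple $I<J<K$ \emph{rising} if $\delta(I,J)<\delta(J,K)$, that is, if
\begin{equation}\label{eq:rising}
\delta(\min I,\max J)<\delta(\max J,\min K)\,.
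\end{equation}
Call it \emph{falling} if $\delta(I,J)>\delta(J,K)$. Both properties are hereditary. Let $X$ be the given random row, and let $U_{a,b,c}$ be the event that $(X_a,X_b,X_c)$ is rising.

We first arrange that rising triples are likely. Let $z$ maximise $\delta(z,z+1)$ subject to $\max X_1\leq z<\min X_6$. If $z<\min X_4$, then $(X_1,X_4,X_5)$ is falling by \eqref{eq:delta}. Otherwise, $(X_2,X_3,X_6)$ is rising. So one of these two events has probability at least $1/2$. The reflection $z\mapsto2^M-1-z$, followed by reversing the row, preserves spreadability and exchanges rising with falling triples. Hence we may assume that some $U_{a,b,c}$ has probability at least $1/2$. Then $\Pr[U_{1,2,3}]\geq1/2-\varepsilon$.

Next we show that one rising triple almost forces all consecutive triples to rise. For $a<b<c<d$, conditions \eqref{eq:delta} and \eqref{eq:rising} give
\[U_{a,b,c}\subseteq U_{a,b,d}\,,\qquad U_{a,c,d}\subseteq U_{a,b,d}\,,\qquad U_{a,c,d}\subseteq U_{b,c,d}\,.\]
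Therefore
\[\Pr[U_{a,b,c}\setminus U_{b,c,d}]\leq\Pr[U_{a,b,d}\setminus U_{a,c,d}]=\Pr[U_{a,b,d}]-\Pr[U_{a,c,d}]\leq\varepsilon\,.\]
Let $G$ be the intersection of the events $U_{j,j+1,j+2}$ for $1\leq j\leq k-2$. It follows that
\begin{equation}\label{eq:G}
\Pr[U_{1,2,3}\setminus G]\leq(k-3)\varepsilon\,,\qquad \Pr[G]\geq\tfrac12-(k-2)\varepsilon\geq\tfrac14\,.
\end{equation}

On $G$ we have $\delta(X_1,X_{j+1})=\delta(X_j,X_{j+1})$ for all $j<k$. This is trivial for $j=1$. For $j\geq2$, induction gives
\[\delta(\min X_1,\max X_j)=\max\delta(X_{j-1},X_j)<\delta(\max X_j,\min X_{j+1})\,.\]
By \eqref{eq:delta}, for $\min X_1\leq a\leq\max X_j$ and $b\in X_{j+1}$, the value $\delta(a,b)$ then does not depend on $a$, which proves the claim. Consequently, the intervals
\[Y_j=\delta(X_1,X_{j+3})\qquad(1\leq j\leq k-3)\]
form a row over $M$ whenever $G$ holds.

Take a hereditary set $E$ of $l$-rows. Let $\widehat E$ consist of the rows $(I_1,\dots,I_{l+3})$ such that $(I_1,I_2,I_3)$ is rising and $(\delta(I_1,I_4),\dots,\delta(I_1,I_{l+3}))\in E$. This set is hereditary. For an $l$-element set $P\subseteq\{1,\dots,k-3\}$, put $\widehat P=\{1,2,3\}\cup\{j+3\mid j\in P\}$. The event $X_{\widehat P}\in\widehat E$ equals $U_{1,2,3}\cap\{Y_P\in E\}$. By spreadability and \eqref{eq:G}, the probabilities of $G\cap\{Y_P\in E\}$ for any two choices of $P$ differ by at most $\varepsilon+(k-3)\varepsilon$. Hence $Y$ conditioned on $G$ is $4k\varepsilon$-spreadable.
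\end{proof}

We also need to know that approximate symmetry can be achieved at all. An explicit construction is given in~\cite{Jakobsen15}. The following short argument is enough for us.

\begin{lemma}\label{lem:folner}
Let $\pi_1,\dots,\pi_4$ be strictly increasing partial functions on $\{0,\dots,K-1\}$ and let $\eta>0$. There is a finite non-empty multiset $\Omega$ of integer tuples $\omega(0)<\dots<\omega(K-1)$, and there are partial injections $\sigma_1,\dots,\sigma_4$ on $\Omega$, such that
\begin{itemize}
\item $\sigma_i(\omega)(\pi_i(j))=\omega(j)$ whenever $\sigma_i(\omega)$ and $\pi_i(j)$ are defined;
\item there are at most $\eta|\Omega|$ members of $\Omega$ on which some $\sigma_i$ is undefined.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_i$ and $P_i'$ be the domain and the range of $\pi_i$. Consider the following zero-sum game. The first player picks an increasing $K$-tuple $\omega$ over $\{1,\dots,N\}$. The second player picks $\{0,1\}$-valued functions $\varphi_1,\dots,\varphi_4$ on tuples of length at most $K$. The first player pays $\sum_i\big(\varphi_i(\omega_{P_i})-\varphi_i(\omega_{P_i'})\big)$.

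A mixed strategy of the second player acts like a choice of $[0,1]$-valued functions. Round their values down to multiples of $\eta/8$. If $N$ is large enough in terms of $K$ and $\eta$, Fact~\ref{fact:ramsey} gives a homogeneous $\omega$, and this $\omega$ pays at most $\eta/2$. By the minimax theorem, some random $\omega$ pays at most $\eta/2$ in expectation against all choices of the $\varphi_i$. In other words, the total variation distances $d_i$ between $\omega_{P_i}$ and $\omega_{P_i'}$ sum to at most $\eta/2$.

Perturb the probabilities to make them rational, keeping $\sum_id_i\leq\eta$, and represent the distribution by a multiset $\Omega$. Let $\sigma_i$ be a maximal partial injection that maps each $\omega$ in its domain to some $\omega'$ with $\omega'_{P_i'}=\omega_{P_i}$. It is undefined on exactly $d_i|\Omega|$ members.
\end{proof}

\section{Large counter-models in \SIFo}

We now prove the main result.

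\begin{theorem}\label{thm:lower}
There are a \dl{SIF} TBox $\Tt$, whose only transitive role is $t$, and acyclic RBoxes $\Rr_n$ of size $O(n)$, such that the following holds for all $n\geq2$. The query $\Qloop$ has a finite counter-model over the \SIFo KB $\Kk_n=(\Tt,\Rr_n,\{A(a)\})$, and in every finite counter-model the height of $t$ exceeds $\tow(2^n)$.
\end{theorem}

The idea is as follows. Each element of $A$ owns a row of intervals in the order $t$. Four injective roles $g_1,\dots,g_4$ move intervals to other positions and shrink them. Elements of $B$ need not have $g_i$-successors, but the KB makes them very rare. In a finite model each $g_i$ is then almost a permutation of $A$, so the row of a random element is almost spreadable.

The TBox $\Tt$ contains $\Tr(t)$, $\Fn(f^-)$, $\Fn(g_1^-),\dots,\Fn(g_4^-)$, and the CIs
\begin{align*}
\top&\sqsubseteq\exists c_0.\top\sqcap\exists c_1.\top\,, & B&\sqsubseteq C\sqcap\forall u.C\,,\\
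A&\sqsubseteq\exists p.\top\,, & C&\sqsubseteq\exists f.(A\sqcap D)\sqcap\exists f.(A\sqcap\neg D)\,,\\
A&\sqsubseteq B\sqcup(\exists g_1.A\sqcap\dots\sqcap\exists g_4.A)\,.
\end{align*}

Let $\nu=n+3$, $k=2^{\nu-1}$ and $\lambda=2^{2\nu}=4k^2$. We identify the \emph{positions} $0,\dots,2k-1$ with binary words of length $\nu$, most significant bit first. Role $g_i$ will move intervals according to the partial function $\pi_i$ on positions, where for $j<2k-1$
\[\pi_1(j)=j+1\,,\qquad\pi_2(j)=\begin{cases}j&\text{if }j<k\,,\\ j+1&\text{if }j\geq k\,,\end{cases}\]
and $\pi_3=\pi_1^{-1}$, $\pi_4=\pi_2^{-1}$.

The RBox $\Rr_n$ has three parts. The first makes $u$ contain all $f$-paths of length between $1$ and $\lambda$:
\[f\sqsubseteq u_0\,,\qquad u_j\sqsubseteq u_{j+1}\,,\quad u_j\circ u_j\sqsubseteq u_{j+1}\quad(j<2\nu)\,,\qquad u_{2\nu}\sqsubseteq u\,.\]
The second compares addresses in binary trees, in the style of~\cite{Kazakov08}. Let $w$ range over the seven compositions
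\[p\circ p^-\,,\qquad g_1\,,\qquad g_3^-\,,\qquad w_b=c_b^-\circ g_2\circ c_b\,,\qquad w_b'=c_b^-\circ g_4^-\circ c_b\qquad(b=0,1)\,.\]
For each $w$ we take fresh role names $\Eq_l[w]$ and $\Nx_l[w]$. For $0\leq l\leq\nu$ and $b=0,1$ we add
\begin{align*}
w&\sqsubseteq\Eq_0[w]\,, & c_0^-\circ\Eq_l[w]\circ c_1&\sqsubseteq\Nx_{l+1}[w]\,,\\
c_b^-\circ\Eq_l[w]\circ c_b&\sqsubseteq\Eq_{l+1}[w]\,, & c_1^-\circ\Nx_l[w]\circ c_0&\sqsubseteq\Nx_{l+1}[w]\quad(l\geq1)\,.
\end{align*}
The third part feeds the order $t$:
\begin{align*}
\Nx_\nu[g_1]&\sqsubseteq\In\,, & \Eq_{\nu-1}[w_0]&\sqsubseteq\In\,, & \Nx_{\nu-1}[w_1]&\sqsubseteq\In\,,\\
\Nx_\nu[g_3^-]^-&\sqsubseteq\In\,, & \Eq_{\nu-1}[w_0']^-&\sqsubseteq\In\,, & \Nx_{\nu-1}[w_1']^-&\sqsubseteq\In\,,\\
\Nx_{\nu+1}[p\circ p^-]&\sqsubseteq t\,, & c_0^-\circ\In\circ c_0&\sqsubseteq t\,, & c_1^-\circ\In^-\circ c_1&\sqsubseteq t\,.
\end{align*}
The RBox is acyclic and has size $O(n)$. None of $c_0,c_1,p,f,g_1,\dots,g_4$ occurs on a right-hand side, so all functional roles are simple.

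Consider a model of $\Kk_n$. For each element $x$, choose a $c_0$-successor $x\cdot0$ and a $c_1$-successor $x\cdot1$, and extend this notation to binary words. Suppose that $w$ connects $x$ to $y$. By induction on $l$, for each word $\alpha$ of length $l$, the role $\Eq_l[w]$ contains $(x\cdot\alpha,y\cdot\alpha)$, and $\Nx_l[w]$ contains $(x\cdot\alpha,y\cdot(\alpha+1))$ unless $\alpha=1^l$. Hence, for $(x,y)\in g_i$, the role $\In$ contains $(x\cdot j,y\cdot\pi_i(j))$ for each position $j$ in the domain of $\pi_i$. Thus $t$ contains
\begin{itemize}
\item[(T1)] $(x\cdot\alpha,\ x\cdot(\alpha+1))$ for all $x\in A$ and all words $\alpha\neq1^{\nu+1}$ of length $\nu+1$;
\item[(T2)] $(x\cdot j0,\ y\cdot\pi_i(j)0)$ and $(y\cdot\pi_i(j)1,\ x\cdot j1)$ for all $(x,y)\in g_i$ and all $j$ in the domain of $\pi_i$.
\end{itemize}
Theorem~\ref{thm:lower} follows from the next two lemmas.

\begin{lemma}
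$\Qloop$ has a finite counter-model over $\Kk_n$.
\end{lemma}

\begin{proof}
Let $T=2^{\lambda+3}$ and apply Lemma~\ref{lem:folner} with $K=2k$ and $\eta=1/T$. We define an interpretation $\Jj$. Let $A^\Jj=\Omega\times\{1,\dots,T\}$, with an arbitrary element named $a$. Put a $g_i$-edge from $(\omega,\tau)$ to $(\sigma_i(\omega),\tau+1)$ whenever the latter exists. Let $B^\Jj$ consist of the elements of $A^\Jj$ that lack a $g_i$-successor for some $i$. Then $|B^\Jj|\leq2^{-\lambda-2}|A^\Jj|$.

A full binary tree of depth $\lambda+1$ has fewer than $2^{\lambda+2}$ nodes. So we can make the elements of $B^\Jj$ the roots of disjoint such trees, taking all other nodes from $A^\Jj\setminus B^\Jj$. Interpret $f$ as the child relation of these trees, $D$ as the set of left children, and $C$ as the set of non-leaf nodes. Interpret $p$ as the identity on $A^\Jj$.

Below each element of $A^\Jj$, attach a full binary tree of depth $\nu+1$ made of fresh elements, with $c_0$ and $c_1$ leading to the two children. Add a sink that is the $c_0$- and $c_1$-successor of all leaves of these trees and of itself. All remaining roles are empty.

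By construction, $\Jj^*\models\Kk_n$. A non-root node of a $c$-tree has exactly one incoming edge, the one from its parent. Hence, as far as tree nodes are concerned, the roles $\Eq_l[w]$ and $\Nx_l[w]$ contain only the pairs listed above. The roles used in the third part of $\Rr_n$ do not reach the sink. So in $\Jj^*$ the role $t$ is exactly the transitive closure of the pairs (T1) and (T2). For $x=(\omega,\tau)$, assign the number $\omega(j)-\frac1{\tau+2}$ to $x\cdot j0$, and the number $\omega(j)+\frac1{\tau+2}$ to $x\cdot j1$. These numbers strictly increase along each pair in (T1) and (T2), so $t$ is irreflexive.
\end{proof}

\begin{lemma}
In every finite counter-model $\Ii$ for $\Qloop$ over $\Kk_n$, the height $H$ of $t$ exceeds $\tow(2^n)$.
\end{lemma}

\begin{proof}
Every element reachable from an element $b\in B^\Ii$ in at most $\lambda$ steps along $f$ belongs to $C^\Ii$, and so has two distinct $f$-successors in $A^\Ii$. As $f^-$ is functional, at least $2^\lambda$ elements of $A^\Ii$ are reachable from $b$ in exactly $\lambda$ steps, and each of them determines $b$. Therefore $|B^\Ii|\leq2^{-\lambda}|A^\Ii|$.

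Let $\rho(z)<H$ be the number of edges in a longest $t$-path ending in $z$. For $x\in A^\Ii$ and a position $j$, put
\[X_j(x)=[\,\rho(x\cdot j0),\ \rho(x\cdot j1)\,]\,.\]
By (T1), $X(x)$ is a $2k$-row over $H$. By (T2), $X_{\pi_i(j)}(y)\subseteq X_j(x)$ whenever $y\in A^\Ii$ is a $g_i$-successor of $x$.

Let $X$ be the row of a uniformly random element of the non-empty set $A^\Ii$, and let $E$ be hereditary. Choosing $g_i$-successors gives a map from $A^\Ii\setminus B^\Ii$ to $A^\Ii$, which is injective because $g_i^-$ is functional. Hence, for each set $P$ contained in the domain of $\pi_i$,
\[\Pr[X_P\in E]\leq\Pr[X_{\pi_i(P)}\in E]+2^{-\lambda}\,.\]
The list $\pi_1,\dots,\pi_4$ is closed under inverses. So a \emph{move} from $P$ to $\pi_i(P)$ changes $\Pr[X_P\in E]$ by at most $2^{-\lambda}$.

Suppose that $P\subseteq\{0,\dots,k-1\}$ is not an initial segment. We can decrease $\max P$ by one in fewer than $2k$ moves. If $0\notin P$, apply $\pi_3$. Otherwise, pick $j\in P$ with $j<\max P$ and $j+1\notin P$. Apply $\pi_1$ exactly $k-1-j$ times. The resulting set omits $k$, so we can apply $\pi_4$. Then apply $\pi_3$ exactly $k-1-j$ times. The net effect is that the elements greater than $j$ decrease by one.

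Thus at most $2k^2$ moves turn $P$ into the initial segment of the same size. It follows that $(X_0,\dots,X_{k-1})$ is $\varepsilon$-spreadable for $\varepsilon=4k^2\cdot2^{-\lambda}$. Let $h=2^n$. Then $k=4h\geq3h+3$, and
\[4k^2(4k)^h\leq(4k)^k\leq2^{4k^2}=2^\lambda\,,\]
so $\varepsilon\leq(4k)^{-h}$. Theorem~\ref{thm:spread} gives $H>\tow(h)$.
\end{proof}

Tree-like models do not reveal this growth. Take an infinite binary $f$-tree with all nodes in $A$, $B$ and $C$, with left children in $D$, and with no $g_i$-edges. Give each node a private $p$-successor, and add private infinite $c$-trees. The closure is a counter-model in which $t$ has height $4k=2^{n+4}$. In contrast, the folding in~\cite[Theorem~5]{GIM18} preserves the bound on simple transitive paths when there are no nominals. For \SIFo, no construction of finite counter-models from tree-like ones can increase this bound only elementarily, even on the inputs that do have finite counter-models.

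The role inclusions can be traded for a path query or a fixpoint. For a regular language $W$ over roles, the query $\exists x\,W(x,x)$ asks for a closed walk labelled by a word of $W$.

\begin{corollary}\label{cor:other}
For each power of two $h\geq4$, there are an \dl{ALCIF} KB $\Kk'$ and an explicitly listed finite set $W$ of words over roles, of total size $O(h^2)$, with the following properties.
\begin{enumerate}
\item The query $\exists x\,W^+(x,x)$ has finite counter-models over $\Kk'$, and all of them have more than $\tow(h)$ elements.
\item Adding to $\Kk'$ one CI of size $O(h^2)$ with a single least fixpoint gives a finitely satisfiable KB whose finite models all have more than $\tow(h)$ elements.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $h=2^n$. To obtain $\Kk'$ from $\Kk_n$, drop $\Rr_n$ and $\Tr(t)$, and replace $B\sqsubseteq C\sqcap\forall u.C$ with $B\sqsubseteq C_0$ and $C_j\sqsubseteq C\sqcap\forall f.C_{j+1}$ for $0\leq j\leq\lambda$. Let $W$ consist of the words over $c_0,c_1,p,g_1,\dots,g_4$ and their inverses that $\Rr_n$ puts into $\Ll(t)$ without using transitivity. These words describe the pairs (T1) and (T2). There are $O(h)$ of them, each of length $O(\log h)$.

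Take a counter-model for $\exists x\,W^+(x,x)$ over $\Kk'$, with all other roles empty. Its closure is a counter-model for $\Qloop$ over $\Kk_n$. Conversely, a counter-model over $\Kk_n$ becomes one over $\Kk'$ if $C_j$ is interpreted as the set of elements $j$ steps along $f$ from $B$. This proves the first claim.

For the second, add $\top\sqsubseteq\mu Z.F$, where $F$ is the conjunction of the concepts $\forall r_1\cdots\forall r_j.Z$ for $r_1\cdots r_j\in W$. A finite interpretation satisfies this CI iff it has no closed walk labelled by a word of $W^+$.
\end{proof}

The second claim concerns a small fragment of the two-way graded $\mu$-calculus, whose unrestricted satisfiability problem is in \textsc{ExpTime}~\cite{BLMV08}.

\section{Shrinking counter-models}

We show next that Theorem~\ref{thm:lower} is optimal for its query. Automata below are non-deterministic and have no $\varepsilon$-transitions.

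\begin{theorem}\label{thm:upper}
Let $\Kk$ be a nominal-free KB with $\iota\geq1$ individuals. Suppose that $\Ll(t)$ is recognised by an automaton with $q$ states, and every $\Ll(r)$ by an automaton with at most $q'$ states, where $q\leq q'$. If $\Qloop$ has a finite counter-model over $\Kk$, then it has one with at most $\exp_{O(\iota q)}(|\Kk|+q')$ elements.
\end{theorem}

\begin{corollary}\label{cor:upper}
Suppose that $\Qloop$ has a finite counter-model over $\Kk$. If $\Kk$ is a \SIFo KB, then there is one of size at most $\tow(2^{O(|\Kk|)})$. If $\Kk$ is a \dl{SHIF} KB with a bounded number of individuals, then there is one of size at most $\exp_{O(1)}(|\Kk|)$.
\end{corollary}

\begin{proof}
Add a dummy individual if there is none. For an acyclic RBox, let $n_r$ be the total length of the left-hand sides of the inclusions into $r$. Substituting along the order of names gives regular expressions for all $\Ll(r)$ with at most $\prod_r(1+n_r)\leq2^{|\Kk|}$ occurrences of letters. So $q'\leq2^{|\Kk|}+1$. In \dl{SHIF}, the language of a transitive role is $\Sigma^+$, where $\Sigma$ is the set of its subroles. Every $\Ll(r)$ is a union of such languages and single letters. So $q=2$ and $q'=O(|\Kk|)$.
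\end{proof}

The proof of Theorem~\ref{thm:upper} has two parts. We first bound the solutions of certain infinite systems of linear equations, and then describe counter-models by such a system.

\begin{definition}
A \emph{system} has finitely many \emph{item kinds} and \emph{resource kinds}, each with an arity. An \emph{item} (a \emph{resource}) consists of an item (resource) kind and a set of rationals, called its \emph{values}, whose size is the arity of the kind. Each item $v$ has an \emph{effect} $\partial v$, which is an integer combination of resources whose values are among those of $v$. The map $\partial$ commutes with increasing bijections of $\mathbb Q$, and is extended linearly. A \emph{solution} is a finite non-negative rational combination $x$ of items with $\partial x=0$. It \emph{uses} a kind if some item of this kind has a positive coefficient.
\end{definition}

\begin{theorem}\label{thm:system}
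Let $m\geq1$ and $s\geq2$. Consider a system with at most $s$ kinds, all of arity at most $m$, in which $\|\partial v\|\leq s$ for all items $v$. If some solution uses a kind $\kappa$, then so does an integer solution $x$ with $\|x\|\leq\exp_{O(m)}(s)$.
\end{theorem}

We begin with a lemma in which negative coefficients are allowed. An item or resource is \emph{over} a set $V$ if its values lie in $V$. Let $S\subseteq\mathbb Q$ and $|S|\leq m$. Two items, or two resources, are in the same \emph{$S$-class} if an increasing bijection of $\mathbb Q$ that fixes $S$ pointwise maps one to the other. There are at most $s(2m+1)^m$ classes. For a combination $y$, let $[y]$ list the sums of its coefficients over the classes. Since $[\partial v]$ depends only on the class of $v$, there is a finite integer matrix $\bar\partial$, with entries of absolute value at most $s$, such that $[\partial y]=\bar\partial[y]$.

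\begin{lemma}\label{lem:lift}
Let $\Oo$ be a set of $S$-classes of items, let $b\geq1$ be an integer, and let $z\in\mathbb Z^{\Oo}$ satisfy $\bar\partial z=0$ and $\|z\|\leq b$. There are a set $V\supseteq S$, over which every class has a member, and a rational combination $y$ of items from $\bigcup\Oo$ over $V$, such that $\partial y=0$, $[y]=z$, and $|V|,\|y\|\leq\exp_{O(m)}(s+b)$.
\end{lemma}

\begin{proof}
The set $S$ cuts $\mathbb Q$ into at most $m+1$ open \emph{gaps}. Let $V$ consist of $S$ and $N$ points from each gap, with $N$ specified below. By Fact~\ref{fact:cramer}, it suffices to show that the equations $\partial y=0$ and $[y]=z$ are solvable over $V$. Suppose they are not. Then some linear combination of them reads $0=1/2$. That is, there are rational weights $\varphi$ on resources over $V$, extended linearly, and weights $\psi$ on $\Oo$, such that
\[\varphi(\partial v)=\psi(O)\ \text{ for all $O\in\Oo$ and $v\in O$ over $V$,}\qquad\sum_{O\in\Oo}z(O)\psi(O)=\tfrac12\,.\]

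Define the \emph{shade} of a resource $e$ as the fractional part of $\varphi(e)$, rounded down to a multiple of $1/(4bs)$. We colour each set $\{n_1<\dots<n_l\}\subseteq\{1,\dots,N\}$ with $l\leq m$ by a table. The table has an entry for each class of resources with exactly $l$ values outside $S$. The entry is the shade of the member of this class whose $j$th value outside $S$ is the $n_j$th point of the appropriate gap, for all $j$. For a suitable $N\leq\exp_{O(m)}(s+b)$, Fact~\ref{fact:ramsey} gives a homogeneous set of size $m(m+1)$.

Split this set into consecutive groups of $m$ indices. In the $i$th gap, keep only the points whose index is in the $i$th group. Let $V'$ consist of $S$ and the points kept. Every class has a member over $V'$, and the shade of a resource over $V'$ depends only on its class.

Pick $v_O\in O$ over $V'$ for each $O\in\Oo$, and let $w=\sum_Oz(O)\,\partial v_O$. Then $\varphi(w)=1/2$. On the other hand, $w$ is an integer vector with $\|w\|\leq bs$ and $[w]=\bar\partial z=0$. Write each $\varphi(e)$ as an integer, plus its shade, plus a rounding error. In $\varphi(w)$, the integers contribute an integer, the shades cancel within each class, and the errors contribute at most $1/4$ in absolute value. This is a contradiction.
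\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
We fix three integers $b$, $h$ and $N$, each at most $\exp_{O(m)}(s)$. By Fact~\ref{fact:cramer}, we can choose $b$ so that the following holds for all $S$, $\Oo$ and $O_0\in\Oo$: if $\bar\partial z=0$ has a non-negative solution $z\in\mathbb Q^\Oo$ with $z(O_0)>0$, then it has an integer one with $\|z\|\leq b$. Let $h\geq3m$ bound $|V|$ and $\|y\|$ in Lemma~\ref{lem:lift} for this $b$. Let $N$ be large enough for the application of Fact~\ref{fact:ramsey} below.

By Fact~\ref{fact:cramer}, it suffices to find a solution over $\{1,\dots,N\}$ that uses $\kappa$. Suppose there is none. Farkas' lemma then gives weights $\varphi$ on resources such that $\gamma(v)=\varphi(\partial v)$ is non-negative for all items $v$ over $\{1,\dots,N\}$, and positive for those of kind $\kappa$. For two such items, put
\[\chi(u,v)=\begin{cases}\infty&\text{if }\gamma(u)>\gamma(v)\,,\\ \lfloor2h\,\gamma(u)/\gamma(v)\rfloor&\text{otherwise, where }0/0=0\,.\end{cases}\]
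Colour each set of at most $2m$ numbers by the table of $\chi$ on pairs of items over this set, with values referred to by their rank in the set. Fact~\ref{fact:ramsey} gives a homogeneous set $H$ of size $h$. Over $H$, the value $\chi(u,v)$ depends only on the kinds of $u$ and $v$ and on the relative order of their values. So the restriction of $\chi$ to $H$ extends to a function $\chi^*$ on all pairs of items that is invariant under increasing bijections. Write $u\preceq v$ if $\chi^*(u,v)\neq\infty$. This is a total preorder, because any three items can be moved into $H$.

Now take a solution $x$ that uses $\kappa$, and a $\preceq$-greatest item $v_0$ in its support. Let $S$ be the set of values of $v_0$, and let $\Oo$ be the set of $S$-classes that meet the support of $x$. For each $O\in\Oo$, the value $\chi^*(v,v_0)$ is the same finite number $\chi_O\geq0$ for all $v\in O$.

The class $O_0$ of $v_0$ is a singleton. The vector $[x]$ is a non-negative solution of $\bar\partial z=0$ that is positive on $O_0$. By the choice of $b$, there is a non-negative integer solution $z\in\mathbb Z^\Oo$ with $z(O_0)\geq1$ and $\|z\|\leq b$. Take $V$ and $y$ from Lemma~\ref{lem:lift}. After applying an increasing bijection to $x$, $S$, $V$ and $y$, we may assume that $V\subseteq H$.

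Some class in $\Oo$ has kind $\kappa$, and it has a member $u$ over $V$. As $u\preceq v_0$, we get $\gamma(v_0)\geq\gamma(u)>0$. In particular, $\chi_{O_0}=2h$. Since $\partial y=0$,
\[0=\frac{2h\,\varphi(\partial y)}{\gamma(v_0)}=\sum_vy(v)\,\frac{2h\,\gamma(v)}{\gamma(v_0)}\geq\sum_{O\in\Oo}z(O)\chi_O-\|y\|\geq2h-h>0\,,\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $\Kk$ is normalised, and let $\Ii$ be a finite counter-model. We annotate $\Ii$ so that being a counter-model becomes a local property. Then we cut $\Ii$ into items, and assemble a new counter-model from a small solution.

\smallskip\noindent\emph{Profiles.}
The \emph{profile} $\prof(x)$ of an element $x$ consists of:
\begin{itemize}
\item its unary type, that is, the set of concept names of $\Kk$ that hold at $x$;
\item for each CI $A\sqsubseteq\forall r.B$, the set of states that the automaton for $\Ll(r)$ can reach by reading a possibly empty walk from $A^\Ii$ to $x$;
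\item the number $\rho(x)\geq1$ of elements in a longest $t$-chain ending in $x$;
\item for each state $\alpha$ of the automaton for $\Ll(t)$, the number $\rho_\alpha(x)$: the largest $\rho(z)$ such that the automaton can reach $\alpha$ by reading a possibly empty walk from $z$ to $x$, or $0$ if there is no such $z$.
\end{itemize}
Profiles satisfy the following local conditions.
\begin{itemize}
\item[(L1)] The set of states for $A\sqsubseteq\forall r.B$ contains the initial states at elements of $A$, is propagated by transitions along edges, and contains a final state only at elements of $B$.
\item[(L2)] We have $\rho(x)\leq\rho_\alpha(x)$ for initial $\alpha$, and $\rho_\alpha(x)<\rho(x)$ for final $\alpha$. Also, $\rho_\alpha(x)\leq\rho_\beta(y)$ for each $r$-edge $(x,y)$ and each $r$-transition from $\alpha$ to $\beta$.
\end{itemize}
Conversely, let $\Jj$ be an interpretation labelled with profiles that give the correct unary types and satisfy (L1) and (L2), where the numbers may be any rationals. Then $\Jj^*$ satisfies all universal restrictions of $\Kk$. Moreover, $\rho$ strictly increases along $t$ in $\Jj^*$, so $\Qloop$ is false there.

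\smallskip\noindent\emph{The system.}
Partition $\Ii$ into \emph{blocks}: the individuals form one block, and every other element forms a block of its own. Let $R(x,y)$ be the set of roles, including inverses, that connect $x$ to $y$. For each $x$, choose a witness for each existential CI that applies to $x$. Let $N(x)$ consist of the elements outside the block of $x$ that are chosen witnesses for $x$, or successors of $x$ along a functional role. Then $|N(x)|\leq|\Kk|$.

There are two sorts of resources. The \emph{socket} of a pair $(x,y)$ with $y\in N(x)$ consists of $\prof(x)$, $R(x,y)$ and the unary type of $y$. A \emph{token} $(P,j)$ consists of a profile and a rational. The items are listed below. In their effects, supplied resources count positively and consumed resources negatively.
\begin{itemize}
\item A \emph{block item} records a rational $j$ and a block up to isomorphism: its individual names, internal edges and profiles, and for each member $x$ the sockets of all $(x,y)$ with $y\in N(x)$. It supplies these sockets, with multiplicities, and a token $(\prof(x),j)$ for each member $x$.
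\item A \emph{two-sided link} records $\prof(x)$, $R(x,y)$ and $\prof(y)$, where $y\in N(x)$ and $x\in N(y)$. It consumes the sockets of $(x,y)$ and $(y,x)$.
\item A \emph{one-sided link} records $\prof(x)$, $R(x,y)$, $\prof(y)$ and a rational $j$, where $y\in N(x)$ and $x\notin N(y)$. It consumes the socket of $(x,y)$ and the token $(\prof(y),j)$.
\item A \emph{splitter} consumes a token $(P,j)$ and supplies two tokens $(P,j')$, where $j<j'$.
\item A \emph{bin} consumes a token.
\end{itemize}
We close items and resources under increasing bijections of $\mathbb Q$. A kind is given by the discrete data and the order pattern of the numbers. Theorem~\ref{thm:system} applies with $m=(\iota+1)(q+1)+2$ and with $s$ exponential in a polynomial of $|\Kk|+q'$.

The model $\Ii$ gives a solution. Take each block with $j=0$, and one link for each unordered pair $\{x,y\}$ with $y\in N(x)$. In one-sided links, let $j$ be the number $d$ of elements of $\Ii$. For each element $y$, use $d$ rounds of splitters to turn $(\prof(y),0)$ into $2^d$ tokens $(\prof(y),d)$. These are enough for all one-sided links to $y$, and bins consume the rest. Let $\kappa$ be the kind of the block item for the individuals. Theorem~\ref{thm:system} gives a multiset of at most $\exp_{O(\iota q)}(|\Kk|+q')$ items, one of them of kind $\kappa$, whose effects cancel.

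\smallskip\noindent\emph{Assembly.}
We build $\Jj$ from disjoint copies of the blocks in this multiset, labelled with the recorded profiles. One copy of kind $\kappa$ keeps the individual names. Match the supplied occurrences of each socket bijectively with the consumed ones. For each two-sided link, connect the owners of its two sockets by the recorded roles. For each one-sided link with token $(P,j)$, connect the owner of its socket to any element with profile $P$, again by the recorded roles. Such an element exists. Indeed, for the least $j$ such that $(P,j)$ is consumed, this token cannot be supplied by a splitter, so it is supplied by a block item.

Each element and each edge of $\Jj$, together with its profiles, is a copy of one in $\Ii$ up to an increasing bijection. So (L1), (L2) and the Boolean CIs hold. The ABox holds in the named block. Existential CIs hold because every socket is connected to an element of the recorded unary type.

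It remains to check a functional role $r$. An $r$-edge cannot leave an element through the token end of a one-sided link, because $r\in R(y,x)$ would imply $x\in N(y)$. So each $r$-edge leaving an element is internal, or uses one of its sockets that mentions $r$. The original element of $\Ii$ has at most one $r$-successor, so there is at most one such edge. Finally, $r$ is simple, and each set $R(x,y)$ that contains a letter of $\Ll(r)$ also contains $r$. Hence closure adds no $r$-edges. Thus $\Jj^*$ is a counter-model of the required size.
\end{proof}

\section{\dl{SOIF}}

We return to the logics of~\cite{GIM18} and their common extension \dl{SOIF}, which have no role inclusions. Here long chains are never needed, whatever the query. The argument is the selection of maximal witnesses known from modal logic~\cite{Fine85}. A related linear bound for \dl{S} appears in~\cite{GMPRS26}.

\begin{theorem}\label{thm:soif}
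Let $\Kk$ be a normalised \dl{SOIF} KB. If a union of conjunctive queries has a finite counter-model over $\Kk$, then it has one in which every transitive role has height at most $|\Kk|+1$. If $\Qloop$ has a finite counter-model, then it has one of size at most $2^{2^{\mathrm{poly}(|\Kk|)}}$.
\end{theorem}

\begin{proof}
Let $\Ii$ be a finite counter-model and let $t$ be a transitive role name. Call a $t$-edge \emph{reversible} if the opposite $t$-edge is also in $\Ii$. For each CI $A\sqsubseteq\exists r.B$ with $r\in\{t,t^-\}$ and each $x\in A^\Ii$, \emph{select} an $r$-edge to a maximal witness. By this we mean a witness $y\in B^\Ii$ such that every $r$-successor of $y$ in $B^\Ii$ has an $r$-edge back to $y$. One exists by finiteness and transitivity. Replace $t^\Ii$ with the transitive closure of the selected and the reversible edges, and do the same for all transitive role names. This only removes edges and keeps a witness for each existential CI, so we obtain a counter-model $\Jj$.

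A $t$-chain with $h$ elements in $\Jj$ unfolds into a walk with at least $h-1$ selected edges that are not reversible. Suppose that two of them were selected for the same CI $A\sqsubseteq\exists r.B$. Reading the walk in the direction of $r$, let them be $(x,y)$ and then $(x',y')$. By the maximality of $y$, there is an $r$-edge from $y'$ to $y$ in $\Ii$, and hence one from $y'$ to $x'$. So the second edge is reversible, a contradiction. Therefore $h-1\leq|\Kk|$.

For $\Qloop$, we build an \dl{ALCOIF} KB $\Kk'$ of polynomial size. Replace each CI $A\sqsubseteq\forall r.B$ in which $r$ or $r^-$ is transitive with $A\sqsubseteq\forall r.B'$ and $B'\sqsubseteq B\sqcap\forall r.B'$, for a fresh $B'$. Drop all transitivity declarations. For fresh concept names $H_1,\dots,H_{|\Kk|+1}$, add $\top\sqsubseteq\bigsqcup_iH_i$ and $H_i\sqsubseteq\forall t.\bigsqcup_{j>i}H_j$ for all $i$. Then $\Jj$ expands to a model of $\Kk'$. Conversely, $t$ is acyclic in every model of $\Kk'$, and the closure of such a model is a counter-model over $\Kk$. The KB $\Kk'$ translates into two-variable logic with counting, in which every finitely satisfiable sentence has a model of doubly exponential size~\cite{PH05}.
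\end{proof}

\section{Conclusions and Discussion}

For the query $\exists x\,t(x,x)$, adding acyclic role compositions to \dl{SIF} raises the worst-case size of the smallest finite counter-model from at most doubly exponential to $\tow(2^{\Theta(n)})$. The necessary height of $t$ rises from linear to the same tower. Two features cooperate. Compositions let a single edge compare many points of the order at once. Functionality turns these comparisons into constraints on the distribution of tuples, which bind only in finite models.

Our lower bounds concern the size of witnesses, not the complexity of entailment. They show that an elementary decision procedure cannot work by constructing counter-models explicitly, or by guessing an elementary bound on their chains. They do not exclude procedures that work symbolically.

The size upper bounds are proved for $\Qloop$ only. We do not know whether the tower bound holds for all unions of conjunctive queries over \SIFo. Nor do we know whether \dl{SHIF}, with queries that use many transitive roles, can force counter-models of non-elementary size.

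\begin{thebibliography}{99}
\small
\bibitem{BGO14} V.~B\'ar\'any, G.~Gottlob, M.~Otto. Querying the guarded fragment. \emph{Log. Methods Comput. Sci.} 10(2), 2014.
\bibitem{BLMV08} P.~Bonatti, C.~Lutz, A.~Murano, M.~Vardi. The complexity of enriched $\mu$-calculi. \emph{Log. Methods Comput. Sci.} 4(3), 2008.
\bibitem{Calvanese96} D.~Calvanese. Finite model reasoning in description logics. \emph{KR}, 1996.
\bibitem{CEO09} D.~Calvanese, T.~Eiter, M.~Ortiz. Regular path queries in expressive description logics with nominals. \emph{IJCAI}, 2009.
\bibitem{DK19} D.~Danielski, E.~Kiero\'nski. Finite satisfiability of unary negation fragment with transitivity. \emph{MFCS}, 2019. arXiv:1809.03245.
\bibitem{EHR65} P.~Erd\H{o}s, A.~Hajnal, R.~Rado. Partition relations for cardinal numbers. \emph{Acta Math. Acad. Sci. Hungar.} 16, 1965.
\bibitem{ER52} P.~Erd\H{o}s, R.~Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc. London Math. Soc.} (3) 2, 1952.
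\bibitem{Fine85} K.~Fine. Logics containing K4. Part II. \emph{J. Symb. Log.} 50(3), 1985.
\bibitem{GHL23} A.~Ghosh, P.~Hofman, S.~Lasota. Orbit-finite linear programming. \emph{LICS}, 2023. arXiv:2302.00802.
\bibitem{GL24} A.~Ghosh, S.~Lasota. Equivariant ideals of polynomials. \emph{LICS}, 2024.
\bibitem{GGGIM20} T.~Gogacz, V.~Guti\'errez-Basulto, A.~Gutowski, Y.~Ib\'a\~nez-Garc\'ia, F.~Murlak. On finite entailment of non-local queries in description logics. \emph{KR}, 2020. arXiv:2006.16869.
\bibitem{GIM18} T.~Gogacz, Y.~Ib\'a\~nez-Garc\'ia, F.~Murlak. Finite query answering in expressive description logics with transitive roles. \emph{KR}, 2018. arXiv:1808.03130.
\bibitem{GMPRS26} T.~Gogacz, F.~Murlak, M.~Przyby{\l}ko, A.~Rogova, M.~Skrzypczak. Partially finite model reasoning in description logics. arXiv:2604.25549, 2026.
\bibitem{HL18} P.~Hofman, S.~Lasota. Linear equations with ordered data. \emph{CONCUR}, 2018.
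\bibitem{HKS06} I.~Horrocks, O.~Kutz, U.~Sattler. The even more irresistible \dl{SROIQ}. \emph{KR}, 2006.
\bibitem{Jakobsen15} S.~K.~Jakobsen. A numbers-on-foreheads game. \emph{MFCS}, 2015. arXiv:1502.02849.
\bibitem{Kazakov08} Y.~Kazakov. \dl{RIQ} and \dl{SROIQ} are harder than \dl{SHOIQ}. \emph{KR}, 2008.
\bibitem{LST05} C.~Lutz, U.~Sattler, L.~Tendera. The complexity of finite model reasoning in description logics. \emph{Inf. Comput.} 199, 2005.
\bibitem{Moore13} J.~T.~Moore. Fast growth in the F{\o}lner function for Thompson's group $F$. \emph{Groups Geom. Dyn.} 7(3), 2013.
\bibitem{PH05} I.~Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. \emph{J. Log. Lang. Inf.} 14(3), 2005.
\bibitem{Rudolph16} S.~Rudolph. Undecidability results for database-inspired reasoning problems in very expressive description logics. \emph{KR}, 2016.
\end{thebibliography}

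\end{document}
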